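\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}
\title{Regression in random design: when must a Bayesian prior be warped?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Priors built on warped wavelets depend on the law of the design. We determine when such a dependence can be avoided. For an arbitrary bounded class of regression functions, some prior that ignores the design is consistent uniformly over designs if and only if the class can be uniformly approximated by balls of one reproducing kernel Hilbert space with bounded kernel. In that case a Gaussian prior succeeds. The number of observations needed is governed by a small ball exponent. Ignoring the design can be costly. For functions of bounded variation and designs of bounded entropy, the best contraction rate is exactly $n^{-1/4}$, whereas a warped prior attains $n^{-1/3}$ up to a logarithm. In trace regression with $N\times N$ matrices, the best prior that ignores the design needs of order $\sqrt N$ observations, whereas $\log N(\log\log N)^2$ suffice for a prior that uses it.
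\end{abstract}

\noindent{\bf Key words and phrases:} nonparametric regression, random design, warped priors, posterior contraction, lower bounds

\noindent{\bf MSC 2020 Subject Classification} 62G08 62G20 62C10 62C20

\section{Introduction}

Consider independent pairs $(X_i,Y_i)$ satisfying
\begin{equation}\label{model}
Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n.
\end{equation}
The $X_i$ have law $G$ on a set $\X$, the errors are standard normal and independent of the design, and $f$ belongs to a class $\F$ of functions with values in $[-1,1]$. The loss is the norm $\|\cdot\|_G$ of $\mathbb L_2(G)$.

For $\X=[0,1]$, Kerkyacharian and Picard \cite{KP} proposed to expand $f$ in the warped basis $\{\psi_{jk}(G)\}$. Pham Ngoc \cite{PN} put priors on the coefficients of this expansion and studied the resulting Bayesian rules when $G$ has a known density bounded from below. This construction has an unusual feature: the prior on $f$ depends on $G$. The usual justification of Bayesian regression takes $f$ and $G$ to be independent a priori, so that the design can be treated as fixed. Yet priors that use the design recur whenever one wants a method that works for every design, for instance in regression trees \cite{BART} and in structured linear models \cite{GVZ}. We ask whether this is a convenience or a necessity.

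Most negative results on posteriors concern a given prior or a given family of priors; see Diaconis and Freedman \cite{DF}, Castillo \cite{Cas}, and Agapiou and Wang \cite{AW}. The example of Robins and Ritov \cite{RR}, revisited by Ritov \textit{et al.} \cite{RBGK}, covers all priors that ignore the design. There, however, every procedure that does not use the known sampling law fails, Bayesian or not. In the problems below $G$ is unknown and good estimators exist, so the obstruction is specific to posteriors.

Our main results, Theorems \ref{T1} and \ref{T2}, answer the question for every bounded class. The sample size required by the best prior that ignores the design is governed by a small ball exponent $D$. Such priors can be uniformly consistent exactly on the classes that a fixed kernel can learn. In this sense no sparse, heavy-tailed or hierarchical prior reaches further than a Gaussian one. By contrast, a dependent prior on $(f,G)$ is uniformly consistent whenever any estimator is. We then compute the cost of ignoring the design in two models. Theorem \ref{T3} gives a new rate and a phase transition for functions of bounded $p$-variation. Theorem \ref{T4} gives a nearly exponential gap in trace regression.

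The closest earlier work comes from learning theory. The exponent $D$ is a real-valued version of the representation dimension of Beimel \textit{et al.} \cite{BNS}, which measures the cost of private classification. Feldman and Xiao \cite{FX} identified it with one-way communication complexity. Posterior sampling is private when the log-likelihood is bounded \cite{WFS}. Livni and Moran \cite{LM} and Moran \textit{et al.} \cite{MSS} studied classifiers that stay close in divergence to a fixed prior. These works constrain the learning rule by privacy or by a divergence bound. We treat the actual posterior in (\ref{model}), and our lower bounds on contraction put no condition on the prior. Several devices are borrowed. The passage to a Hilbert space is in the spirit of Linial and Shraibman \cite{LS}. The tree in Lemma \ref{Ltree} is a mistake tree, as in \cite{FX}. The proof of Theorem \ref{T4} adapts to Gaussian matrices the hypercontractive method of Gavinsky \textit{et al.} \cite{GKKRW}, and uses ideas of Raz \cite{Raz} and Aaronson \cite{Aar} for the upper bounds.

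Section 2 describes the priors and Section 3 the function classes. The results are stated in Section 4 and discussed in Section 5. The Appendix contains the proofs.

\section{Methodology}

\subsection{Design-free priors}

A prior $\Pi$ is the law of a real-valued random function $\phi$ on $\X$. Its posterior is
\begin{equation}\label{post}
\Pi(d\phi\mid X,Y)\ \propto\ \exp\Big(-\frac12\sum_{i=1}^n(Y_i-\phi(X_i))^2\Big)\,\Pi(d\phi).
\end{equation}
We call $\Pi$ \textit{design-free} if it is chosen without reference to $G$ or to the data. It may depend on $n$, on $\F$ and on the desired accuracy. It need not be carried by $\F$ or by bounded functions. Every joint prior under which $f$ and $G$ are independent leads to (\ref{post}) with a design-free $\Pi$. Set
$$\Rn(f,G,r)=\E_{f,G}\,\Pi(\|\phi-f\|_G>r\mid X,Y).$$
A sequence of priors is \textit{uniformly consistent} if $\sup_{f\in\F,G}\Rn(f,G,r)\to0$ for all $r>0$.

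\begin{definition}
Let $n^*(r)$ be the least $n\ge1$ for which some design-free prior satisfies $\sup_{f\in\F,G}\Rn(f,G,r)\le1/2$, or $\infty$ if there is none. The small ball exponent of $\F$ is
$$D(r)=\inf_\Pi\ \sup_{f\in\F,\,G}\ -\log\Pi(\|\phi-f\|_G\le r).$$
\end{definition}
Truncating $\phi$ to $[-1,1]$ only increases the probabilities in the definition of $D$.

In this definition and in Theorems \ref{T1} and \ref{T2}, $\X$ is an arbitrary set and $G$ ranges over finitely supported laws. Elsewhere $\X$ is a standard Borel space, random functions are jointly measurable, and all designs are allowed. When both conventions apply, they give the same supremum of $\Rn$. To see this, replace $G$ by the empirical law of $m$ draws from $G$, let $m\to\infty$, and use the law of large numbers and Fatou's lemma.

\subsection{Priors and estimators}

\subsubsection{Step priors and their warped versions}
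Let $\X=[0,1]$. The \textit{unwarped step prior}, similar to that of Coram and Lalley \cite{CL}, draws a Poisson$(1)$ number of independent uniform knots. It gives the resulting cells, closed on the left, independent uniform heights in $[-1,1]$. If $h$ has this law, the \textit{warped step prior} is the law of $h\circ G$, where $G$ also denotes the distribution function. Equivalently, the knots are drawn from $G$.

When $G$ is unknown, we give it a Dirichlet process prior whose base measure $\alpha$ is a probability. We use the usual conjugate version of the posterior. It is (\ref{post}) with $\Pi$ replaced by the conditional law $\Pi^X$ of $\phi$ given $X$. Under $\Pi^X$, successive draws $Z_1,Z_2,\dots$ from $G$ follow the urn scheme of \cite{BM}:
\begin{equation}\label{urn}
Z_{t+1}\mid X,Z_1,\dots,Z_t\ \sim\ \frac{\alpha+\sum_{i\le n}\delta_{X_i}+\sum_{l\le t}\delta_{Z_l}}{1+n+t}.
\end{equation}

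\subsubsection{A dependent prior for a general class}
Suppose that $\F$ has a countable subclass $\F_0$ which is dense for pointwise convergence. Draw $G$ from the Dirichlet process. Draw positive integers $m$ and $j$ independently, with probabilities $1/(m(m+1))$ and $1/(j(j+1))$, and draw $Z_1,\dots,Z_m$ from $G$. Take a smallest subset of $\F_0$ that approximates every member of $\F$ within $1/j$ at these points, breaking ties by a fixed enumeration. Finally draw $\phi$ uniformly from this subset. We call this the \textit{dependent net prior}. It is a single prior on $(f,G)$ and involves neither $n$ nor the data.

\section{Functional spaces}

\begin{definition}
The class $\F$ is a \textit{kernel class} if there is a positive semidefinite kernel $K$, with $K(x,x)\le1$ and reproducing kernel Hilbert norm $\|\cdot\|_K$, such that
$$\lim_{B\to\infty}\ \sup_{f\in\F}\ \inf_{\|h\|_K\le B}\|f-h\|_\infty=0.$$
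\end{definition}

Let $H_\F(\delta,m)$ be the logarithm of the largest $\delta$-covering number of $\F$ in the supremum norm on $m$ points. Let $\mathrm{fat}(\gamma)$ be the largest $d$ for which there are points $x_i$ and levels $c_i$, $i\le d$, with the following property: for every sign vector $\sigma$, some $f\in\F$ satisfies $\sigma_i(f(x_i)-c_i)\ge\gamma$ for all $i$. By \cite[Lemma 3.5]{ABCH}, there are absolute constants such that for $\delta\le1$
\begin{equation}\label{fat}
H_\F(\delta,m)\le C\,(1+\mathrm{fat}(c\delta))\log^2(2m/\delta).
\end{equation}
If $\mathrm{fat}(\gamma)=\infty$ for some $\gamma>0$, no estimator is uniformly consistent \cite{BLW}.

For $0<s\le1$ and $R\ge2$, let $V_s(R)$ be the set of $f:[0,1]\to[-1,1]$ such that
$$\sum_i|f(x_{i+1})-f(x_i)|^{1/s}\le R^{1/s}\quad\text{for all }x_1<x_2<\cdots.$$
This class is stable under warping. It contains the monotone functions with values in $[-1,1]$, the indicators of intervals, and a H\"older ball of order $s$. For $s=1$ it is a ball of functions of bounded variation. For $a,M>0$, let $\mathcal G_a(M)$ be the set of designs with a density $g$ such that
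$$g\ge1/2,\qquad\int_0^1g\,(\log_+g)^a\le M.$$

Finally, let $\X_N$ be the set of real $N\times N$ matrices of operator norm at most one. Let $\mathcal T_N$ be the class of functions $x\mapsto\langle\Theta,x\rangle=\mathrm{tr}(\Theta^\top x)$ on $\X_N$, where $\Theta$ has nuclear norm at most one.

\section{Minimax performances of the procedures}

\subsection{Arbitrary classes}

\begin{theorem}\label{T1}
Let $\F$ be any class of functions with values in $[-1,1]$, and let $0<r\le1$.
\begin{enumerate}[(a)]
\item For an absolute constant $C$,
$$\frac1{88}\,D(2r)\ \le\ n^*(r)\ \le\ \frac{C}{r^4}\big(1+D(r^2/30)\big).$$
\item Suppose that the posterior mean $\hat f$ of a design-free prior carried by $[-1,1]^\X$ satisfies $\sup_{f,G}\E\|\hat f-f\|_G^2\le r^2$. Then $n\ge r^2D(4r)/15$.
\end{enumerate}
\end{theorem}

Thus a prior mass condition, which is usually only sufficient, becomes necessary when one prior has to serve all designs. The next theorem identifies the classes for which it can be met.

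\begin{theorem}\label{T2}
For any class $\F$ of functions with values in $[-1,1]$, the following are equivalent.
\begin{enumerate}[(i)]
\item Some sequence of design-free priors is uniformly consistent.
\item Some design-free prior that does not depend on $n$ is uniformly consistent.
\item Some design-free priors $\Pi_n$, each with $\sup_x\int\phi(x)^2d\Pi_n<\infty$, have posterior means satisfying $\sup_{f,G}\E\|\hat f-f\|_G^2\to0$.
\item $D(r)<\infty$ for every $r>0$.
\item $\F$ is a kernel class.
\item For some kernel $K$ with $K(x,x)\le1$, the centered Gaussian priors with covariance $n^{-2/3}K$ satisfy
$$\sup_{f,G}\ \E\int\|\phi-f\|_G^2\,\Pi_n(d\phi\mid X,Y)\to0.$$
\end{enumerate}
\end{theorem}

A class that is totally bounded in the supremum norm satisfies (iv). This is why the restriction is invisible for H\"older balls. The restriction disappears when the prior may depend on the design. The following benchmark is proved by standard methods.

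\begin{pro}\label{P1}
Let $n\ge2$, let $1/\delta$ be a positive integer, and suppose that $H_\F(\delta/3,2n^2)+11\log n\le n\delta^2$. The dependent net prior satisfies
$$\sup_{f\in\F,G}\Rn(f,G,64\delta)\le7e^{-n\delta^2/8}.$$
By (\ref{fat}), it is uniformly consistent as soon as $\mathrm{fat}(\gamma)<\infty$ for all $\gamma>0$.
\end{pro}

\subsection{Warped and unwarped priors on the unit interval}

Set
$$\delta_n=(\log n/n)^{s/(2s+1)},\qquad\rho_n=n^{-a/(2a+2)}.$$
In the next theorem the constants depend only on $s,R,a,M$ and $\eta$.

\begin{theorem}\label{T3}
\begin{enumerate}[(a)]
\item The warped step prior with Dirichlet $G$ satisfies $\Rn(f,G,C\delta_n)\to0$, uniformly over $f\in V_s(R)$ and all designs. The same holds for the step prior warped by a known continuous $G$.
\item The unwarped step prior satisfies $\Rn(f,G,C\max(\delta_n,\rho_n))\to0$, uniformly over $V_s(R)\times\mathcal G_a(M)$.
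\item For every $\eta>0$ there is $c>0$ such that, for all large $n$ and every design-free prior,
$$\sup_{f\in V_s(R),\,G\in\mathcal G_a(M)}\Rn(f,G,c\rho_n)\ge1-\eta.$$
\item For every sequence of design-free priors and every positive sequence $r_n\to0$, there are a single function $f=1_{[t,1]}$ and a single design with density $g\ge1/2$ such that $\limsup_n\Rn(f,G,r_n)=1$.
\end{enumerate}
\end{theorem}

No estimator converges faster than $n^{-s/(2s+1)}$ on $V_s(R)$ under the uniform design, since this class contains a H\"older ball. Comparing the exponents gives the following.

\begin{coro}
On $V_s(R)\times\mathcal G_a(M)$, a design-free prior can attain the minimax rate up to a logarithmic factor if and only if $a\ge2s$. For $a<2s$, the best contraction rate among all design-free priors is exactly $n^{-a/(2a+2)}$.
\end{coro}

For bounded variation and designs of bounded entropy ($s=a=1$), this rate is $n^{-1/4}$ instead of $n^{-1/3}$. By part (d), no design-free prior has any rate at all that is valid for every monotone function and every design density bounded from below.

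\subsection{Trace regression}

The designs used to prove Theorem \ref{T3} have very high peaks. The next result shows that the phenomenon also arises with familiar designs. For $u,v\in\{-1,1\}^N$ put $S=uv^\top/N$ and $f_S=\langle S,\cdot\rangle\in\mathcal T_N$. The \textit{spiked design} $G_S$ is the law of
$$\tfrac14\big(W+\tfrac14ZS\big).$$
Here $Z$ is a uniform sign and $W$ is an independent matrix with independent $N(0,1/N)$ entries, conditioned on the event $\|W\|_{\rm op}\le3$. The probability of this event tends to one.

\begin{theorem}\label{T4}
Let $\F=\mathcal T_N$, with $N$ large enough, and let $0<r\le1/200$.
\begin{enumerate}[(a)]
\item $c\sqrt N\le n^*(r)\le Cr^{-8}\sqrt N$, with absolute constants.
\item Let $k=\lfloor\sqrt N/30\rfloor$. For every design-free prior carried by functions bounded by one, some spiked design satisfies
$$\Rn(f_S,G_S,1/64)\ge1-6n/k-e^{-k/2}.$$
\item The dependent net prior satisfies $\sup_{f,G}\Rn(f,G,r)\le1/2$ as soon as $n\ge C_r\log N(\log\log N)^2$.
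\end{enumerate}
\end{theorem}

The proof shows that $D(1/100)\ge k$. By Theorem \ref{T1}(b), posterior means of bounded design-free priors therefore also need of order $\sqrt N$ observations.

\section{Discussion}

Tuning a few hyperparameters from the data does not remove the obstruction. Suppose that the prior is selected from a list of $m$ priors carried by $[-1,1]^\X$, using $G$ and the data in any way, and that $\sup_{f,G}\Rn(f,G,r)\le1/2$. Then
$$D(r)\le9n+\log(4m).$$
Indeed, fix $(f,G)$. The event $\sum Y_i^2\le8n$ has probability at least $3/4$. The event that the posterior gives mass at least $1/4$ to the ball of radius $r$ around $f$ has probability at least $1/3$. On their intersection, (\ref{dens}) below shows that the selected prior gives this ball mass at least $e^{-9n}/4$. The uniform mixture of the list then yields the inequality. In trace regression with $n=o(\sqrt N)$, the prior must thus be given at least of order $\sqrt N$ bits of information.

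Our results have limits. The two bounds of Theorem \ref{T1}(a) do not match in their dependence on $r$. The equivalence with Gaussian priors concerns consistency and not rates. A logarithmic gap remains in Theorem \ref{T3} when $a\ge2s$. Finally, the lower bounds concern proper priors, through the posterior distribution or its mean. We make no claim about posterior medians or modes.

\section{Appendix}

Throughout, $c$ and $C$ are positive constants whose values may change, and $\|\cdot\|_n$ is the empirical $\mathbb L_2$ norm. The likelihood in (\ref{post}) is at most one. Jensen's inequality applied to the normalizing constant therefore gives
\begin{equation}\label{dens}
\frac{d\Pi(\cdot\mid X,Y)}{d\Pi}\le e^{T},\qquad T=\sum_{i=1}^n\Big(Y_i^2+\int\phi(X_i)^2\,d\Pi\Big).
\end{equation}
We also use the following remark. If $A\subset B$, then conditioning the prior on $B$ can only increase the posterior mass of $A$. If $\Pi(B)=0$, this mass is zero and there is nothing to prove.

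\begin{lem}\label{Llow}
Let $(f,G)$ be random with $|f|\le1$, and let $\bar G=\E G$. Let $A$ be a set of functions, depending on the same random draw, such that $\p(\phi\in A)\le e^{-L}$ for every fixed $\phi$. If $\Pi$ is a fixed prior with $\int\|\phi\|_{\bar G}^2\,d\Pi\le b$, then
$$\E\,\Pi(A\mid X,Y)\le 2n(2+b)/L+e^{-L/2}.$$
\end{lem}

\noindent\textbf{Proof.} We have $\E T\le n(2+b)$, and $\E\,\Pi(A)\le e^{-L}$ by Fubini's theorem. By (\ref{dens}), $\Pi(A\mid X,Y)\le1\{T>L/2\}+e^{L/2}\Pi(A)$. Apply Markov's inequality. \qed

\medskip
The next two lemmas follow the testing method of \cite{GGV}. Write $\Lambda(\phi)$ for the likelihood ratio of $\phi$ to $f$. For any test $\tau$ and any set $B$,
\begin{equation}\label{test}
\E_f\Pi(B\mid X,Y)\le\E_f\tau+\p_f\Big(\int\Lambda\,d\Pi<e^{-2n\delta^2}\Big)+e^{2n\delta^2}\int_B\E_\phi(1-\tau)\,d\Pi.
\end{equation}
This also holds conditionally on $X$.

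\begin{lem}\label{Lmass}
If $\Pi$ is carried by $[-1,1]^\X$ and $\Pi(\|\phi-f\|_G\le\delta)\ge e^{-n\delta^2}$, then $\Rn(f,G,\sqrt{30\delta})\le9/(n\delta^2)$.
\end{lem}

\noindent\textbf{Proof.} Put $\Delta=\phi-f$, and let a bar denote the average under $\Pi$ conditioned on the ball. By Jensen's inequality,
$$\log\int\Lambda\,d\Pi\ge-n\delta^2+\sum_i\Big(\varepsilon_i\bar\Delta(X_i)-\tfrac12\overline{\Delta^2}(X_i)\Big).$$
The summands are independent, with mean at least $-\delta^2/2$ and variance at most $2\delta^2$. By Chebyshev's inequality, the second term of (\ref{test}) is at most $8/(n\delta^2)$.

Let $r^2=30\delta$ and $V=n^{-1}\sum_i\cos(Y_i-f(X_i))$. Under $\phi$, the mean of $V$ is $e^{-1/2}\int\cos\Delta\,dG$. Since $\cos t\le1-t^2/3$ for $|t|\le2$, this mean is at most $e^{-1/2}-r^2/5$ when $\|\Delta\|_G>r$. Reject when $V<e^{-1/2}-r^2/10$. By Hoeffding's inequality both errors are at most $e^{-nr^4/200}=e^{-9n\delta^2/2}$. Conclude by (\ref{test}). \qed

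\begin{lem}\label{Lup}
Let $0<\delta\le r$. Let $\Pi^X$ be a prior carried by $[-1,1]^\X$, possibly depending on $X$. Let $\mathcal S\subset[-1,1]^\X$ be a fixed class with $H_{\mathcal S}(r,2n)\le nr^2$ and $\Pi^X(\mathcal S^c)\le e^{-3n\delta^2}$. Then
$$\Rn(f,G,64r)\le7e^{-n\delta^2/8}+\p\big(\Pi^X(\|\phi-f\|_n\le\delta)<e^{-n\delta^2}\big).$$
\end{lem}

\noindent\textbf{Proof.} Condition on an $X$ for which the prior mass is at least $e^{-n\delta^2}$. As above, $\log\int\Lambda\,d\Pi^X\ge-\frac32n\delta^2+\zeta$, where $\zeta$ is centered normal with variance at most $n\delta^2$. So the second term of (\ref{test}) is at most $e^{-n\delta^2/8}$.

Take an $r$-net $(\phi_j)$ of $\mathcal S$ for $\|\cdot\|_n$ with at most $e^{nr^2}$ points. For each $j$ with $\|\phi_j-f\|_n\ge7r$, put $e_j=(\phi_j-f)/\|\phi_j-f\|_n$. Reject if $\langle Y-f,e_j\rangle_n\ge3r$ for some such $j$. The level is at most $e^{-7nr^2/2}$. If $\phi\in\mathcal S$ and $\|\phi-f\|_n>8r$, then $\langle\phi-f,e_j\rangle_n\ge6r$ for some such $j$, so the second error is at most $e^{-9nr^2/2}$. By (\ref{test}), the expected posterior mass outside $\{\phi\in\mathcal S:\|\phi-f\|_n\le8r\}$ is at most $4e^{-n\delta^2/8}$.

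Theorem 11.2 of \cite{GKKW} states that, for a class $\mathcal H$ of functions bounded by $B$,
$$\p\big(\exists h\in\mathcal H:\|h\|_G>2\|h\|_n+t\big)\le3\,\E\,\mathcal N\,e^{-nt^2/(288B^2)}.$$
Here $\mathcal N$ is the empirical $\mathbb L_2$ covering number of $\mathcal H$ on $2n$ draws, at radius $\sqrt2\,t/24$. For $\mathcal H=\mathcal S-f$, $B=2$ and $t=48r$, the bound is at most $3e^{-nr^2}$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.} (a) For the upper bound let $\delta=r^2/30$. Choose a prior carried by $[-1,1]^\X$ that gives mass at least $e^{-D(\delta)-1}$ to all the balls of radius $\delta$. Apply Lemma \ref{Lmass} with $n\delta^2\ge18+D(\delta)$.

For the lower bound let $0<L<D(2r)$. We claim that there is a finitely supported law $\nu$ on pairs $(f,G)$ such that
\begin{equation}\label{dual}
\nu(\|\phi-f\|_G\le2r)\le e^{-L}\quad\text{for every }\phi.
\end{equation}
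Suppose not. Given finitely many pairs, $\phi$ matters only through the list of balls that contain it. Von Neumann's minimax theorem then provides a law on $[-1,1]^\X$ giving mass at least $e^{-L}$ to each of these balls. The balls are closed in the compact space $[-1,1]^\X$, so their masses are upper semicontinuous functions on the compact set of Radon probabilities. By the finite intersection property, one law works for all pairs. This gives $D(2r)\le L$, a contradiction.

Draw $(f,G)$ from $\nu$, let $\bar G=\E G$, and generate the data from $f$ and the design $G'=(G+\bar G)/2$. Then $\E G'=\bar G$. Let $A=\{\|\phi-f\|_{G'}\le r\}$. Every $\phi\in A$ satisfies $\|\phi-f\|_G\le\sqrt2\,r$ and $\|\phi\|_{\bar G}\le1+\sqrt2\,r\le3$. Condition the prior on the fixed set $\{\|\phi\|_{\bar G}\le3\}$ and apply Lemma \ref{Llow} with $b=9$. If $\sup\Rn(\cdot,\cdot,r)\le1/2$, we obtain
$$1/2\le22n/L+e^{-L/2}.$$
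For $L\ge3$ this implies $L\le88n$, and for $L<3$ that inequality is trivial. Let $L\uparrow D(2r)$.

(b) For later use, suppose only that $\sup_x\int\phi(x)^2d\Pi\le b$. Fix $(f,G)$. By Markov's inequality, some data set satisfies both $\sum Y_i^2\le6n$ and $\|\hat f-f\|_G^2\le3r^2$. By (\ref{dens}), the density of the corresponding posterior is at most $e^{(6+b)n}$. The posterior variance of $\phi(x)$ is therefore at most $w=be^{(6+b)n}$. For a prior carried by $[-1,1]^\X$ we take instead $b=w=1$.

Let $m=\max(1,\lceil w/r^2\rceil)$. With probability at least $1/2$, the average of $m$ independent posterior draws is within $\sqrt2\,r$ of $\hat f$, and hence within $4r$ of $f$. The average of $m$ independent \textit{prior} draws is thus within $4r$ of $f$ with probability at least $\frac12e^{-(6+b)nm}$. Its law does not depend on $(f,G)$, so
\begin{equation}\label{mean}
D(4r)\le(6+b)nm+\log2.
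\end{equation}
For $b=w=1$ the right side is at most $15n/r^2$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.} Clearly (ii) implies (i), and (vi) implies (i) and (iii). Theorem \ref{T1}(a) shows that (i) implies (iv), and (\ref{mean}) shows that (iii) implies (iv).

Assume (iv). Let $\Pi_j$ be carried by $[-1,1]^\X$ and give mass at least $e^{-D(1/j)-1}$ to all the balls of radius $1/j$. For each fixed $j$, Lemma \ref{Lmass} applies to $\sum_l2^{-l}\Pi_l$ with $\delta=1/j$ for all large $n$, uniformly in $(f,G)$. This proves (ii).

We now deduce (v). For $q\in\mathbb L_2(\Pi_j)$ put
$$h_q(x)=\int q(\phi)\,\phi(x)\,d\Pi_j,\qquad K_j(x,y)=\int\phi(x)\phi(y)\,d\Pi_j.$$
Then $K_j(x,x)\le1$ and $\|h_q\|_{K_j}\le\|q\|$. Let $\mathcal Q$ be the closed ball of radius $B_j=e^{(D(1/j)+1)/2}$ in $\mathbb L_2(\Pi_j)$. It is weakly compact. Given $(f,G)$, let $A=\{\|\phi-f\|_G\le1/j\}$ and $q=1_A/\Pi_j(A)$. Then $q\in\mathcal Q$, and $\|h_q-f\|_G\le1/j$ by convexity.

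Fix $f$ and a finite set $E\subset\X$. The quantity $\|h_q-f\|_G^2$ is convex and weakly continuous in $q$, and linear in $G$. By the minimax theorem,
$$\min_{q\in\mathcal Q}\max_{x\in E}(h_q(x)-f(x))^2=\max_{G(E)=1}\min_{q\in\mathcal Q}\|h_q-f\|_G^2\le j^{-2}.$$
By weak compactness, some $q\in\mathcal Q$ satisfies $\|h_q-f\|_\infty\le1/j$. For $K=\sum_j2^{-j}K_j$ we have $\|h_q\|_K\le2^{j/2}B_j$, and this bound does not depend on $f$. This proves (v).

It remains to derive (vi) from (v), by a classical computation \cite{SZ}. Let $\lambda=n^{-1/3}$. The posterior variance at any point is at most $n^{-2/3}$. The posterior mean $\hat f$ minimizes $n^{-1}\sum_i(Y_i-h(X_i))^2+\lambda\|h\|_K^2$. Let $h_\lambda$ minimize $\|h-f\|_G^2+\lambda\|h\|_K^2$, so that $\|h_\lambda-f\|_G\le1$. Write $K_x=K(x,\cdot)$ and $\hat\Sigma=n^{-1}\sum_iK_{X_i}\otimes K_{X_i}$. The normal equations give
$$(\hat\Sigma+\lambda)(\hat f-h_\lambda)=\frac1n\sum_i(Y_i-h_\lambda(X_i))K_{X_i}-\lambda h_\lambda.$$
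The right side is centered, and its expected squared norm is at most $2/n$. Hence $\E\|\hat f-h_\lambda\|_\infty^2\le2/(n\lambda^2)$. The expectation in (vi) is therefore at most
$$n^{-2/3}+4n^{-1/3}+2\inf_h\big(\|f-h\|_\infty^2+n^{-1/3}\|h\|_K^2\big),$$
which tends to zero uniformly on a kernel class. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{P1}.} Take $j=1/\delta\le n$ and $m=2n^2$. By (\ref{urn}), the probability that $Z_1,\dots,Z_m$ all miss a given $X_i$ is at most
$$\prod_{t=0}^{m-1}\frac{n+t}{n+t+1}=\frac n{n+m}.$$
They therefore include every $X_i$ with probability at least $1/2$. The net has at most $\exp H_\F(\delta/3,m)$ members, as one sees by choosing a member of $\F_0$ in each ball of a $\delta/3$-covering that contains one. Consequently
$$\Pi^X(\|\phi-f\|_n\le\delta)\ge(32n^6)^{-1}e^{-H_\F(\delta/3,m)}\ge e^{-n\delta^2}.$$
Apply Lemma \ref{Lup} with $\mathcal S=\F_0$ and $r=\delta$. \qed

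\medskip
\noindent\textbf{Proof of Theorem \ref{T3}(a) and (b).} We apply Lemma \ref{Lup} with $\delta$ a large multiple of the claimed rate. Let $\mathcal S$ consist of the step functions with at most $k_n=\lceil C_1n\delta^2/\log n\rceil$ knots. Since $k_n$ grows at least like a power of $n$, for $C_1$ large we have $\Pi^X(\mathcal S^c)\le1/k_n!\le e^{-3n\delta^2}$. Moreover $H_{\mathcal S}(r,2n)\le Ck_n\log n\le nr^2$ for $r=C_2\delta$ with $C_2$ large. Only the prior mass remains to be checked.

\textit{The Dirichlet case of (a).} Scan the ordered design points from left to right. Start a new run whenever $f$ differs by more than $\delta_n$ from its value at the start of the current run. There are $k\le1+(R/\delta_n)^{1/s}$ runs. By (\ref{urn}), the knots are exactly the starting points of the last $k-1$ runs with probability at least $e^{-1}(k!)^{-1}(n+k)^{-k}$. Each height is within $\delta_n$ of the starting value of its run with probability at least $\delta_n/2$. Thus
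$$\Pi^X(\|\phi-f\|_n\le2\delta_n)\ge e^{-Ck\log n}\ge e^{-C'n\delta_n^2},$$
which suffices.

\textit{Part (b).} Let $v(x)$ be $R^{-1/s}$ times the supremum of the sums defining $V_s(R)$, taken over points of $[0,x]$. Then $v$ is nondecreasing, $0\le v\le1$, and $|f(y)-f(x)|\le R(v(y)-v(x))^s$ for $x<y$.

Fix $J\ge1$. Say that $q\in(0,1)$ has level $j$ if it is an odd multiple of $2^{-j}$. Put $t_q=\inf\{x:v(x)\ge q\}$, with $t_q=1$ if this set is empty. If $[x,y]$ contains no $t_q$ of level at most $j$, then $v(y)-v(x)\le2^{-j}$. For $1\le j\le J$ set
$$L_j=2^{2(J-j)s/a}+2J,\qquad\eta_j=2^{-J-1}e^{-2L_j}.$$
For $q$ of level $j$ let $N_q=[t_q-\eta_j,t_q+\eta_j]\cap[0,1]$. Let $E_j$ be the union of the $N_q$ of level at most $j$, with $E_0=\emptyset$. As $\eta_j$ increases with $j$, we have $\Leb(E_j)\le e^{-2L_j}$.

Suppose that there are exactly $2^J-1$ knots, one assigned to each $N_q$ of level at most $J$ and lying in it. Let $d(x)=\max\{j\le J:x\notin E_j\}$. In each nonempty cell choose a point $x^*$ that maximizes $d$. If $x$ is in the same cell and $d(x)=j$, then no $t_q$ of level at most $j$ lies between $x$ and $x^*$. Otherwise the whole interval $N_q$, and so a knot, would lie strictly between them. Hence $|f(x)-f(x^*)|\le R2^{-sd(x)}$.

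Suppose also that the height of each cell is within $2^{-Js}$ of its $f(x^*)$. With $F_j=E_j\setminus E_{j-1}$ we obtain
$$\|\phi-f\|_G^2\le C\Big(2^{-2Js}+\sum_{j=1}^J2^{-2js}G(F_j)\Big).$$
Splitting according to whether $g\le e^{L_j}$ gives
$$G(F_j)\le e^{-L_j}+L_j^{-a}\int_{F_j}g(\log_+g)^a.$$
Now $e^{-L_j}\le2^{-2Js}$, $2^{-2js}L_j^{-a}\le2^{-2Js}$, and the $F_j$ are disjoint. Therefore $\|\phi-f\|_G\le C2^{-Js}$. Minus the logarithm of the prior probability of our requirements is at most
$$CJ2^J+\sum_{j=1}^J2^j\log(1/\eta_j)\le C\big(J2^J+2^{2Js/a}\big).$$
Choose $J$ with $2^{-Js}$ of the order of $\max(\delta_n,\rho_n)$. The last bound is then at most $Cn\max(\delta_n,\rho_n)^2$. So the set $A=\{\|\phi-f\|_G\le\delta/2\}$ has prior mass at least $2e^{-n\delta^2}$.

Finally, $\int\|\phi-f\|_n^2\,d\Pi(\cdot\mid A)$ is an average of $n$ independent variables in $[0,4]$, with mean at most $\delta^2/4$. It exceeds $\delta^2/2$ with probability at most $16/(n\delta^2)\to0$. When it does not, Markov's inequality gives $\Pi(\|\phi-f\|_n\le\delta)\ge e^{-n\delta^2}$. This proves (b).

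\textit{The known case of (a).} The variables $G(X_i)$ are uniform and $f\circ G^{-1}\in V_s(R)$. Apply (b) to these data with $a=2s$. \qed

\medskip
For the lower bounds fix $0<\ell\le1/2$. Draw $u$ uniformly in $[0,1/2]$, and draw independent fair bits $\theta_1,\theta_2,\dots$. Put $I_0=[u,u+\ell]$. Let $J_l$ be the open middle third of $I_{l-1}$. Let $I_l$ be the closed left third of $I_{l-1}$ if $\theta_l=1$, and its closed right third otherwise. Let $t$ be the common point of the $I_l$, and let $f$ be any function equal to $1_{[t,1]}$ on $I_0$. Then $f=\theta_l$ on $J_l$. For a finite set $\mathcal L$ of levels, let $P_{\mathcal L}$ be the average of the uniform laws on $J_l$, $l\in\mathcal L$.

\begin{lem}\label{Ltree}
We have $\E P_{\mathcal L}\le2\,\Leb$. For every fixed $\phi$,
$$\p(\|\phi-f\|_{P_{\mathcal L}}\le1/4)\le e^{-|\mathcal L|/8}.$$
\end{lem}

\noindent\textbf{Proof.} The first claim follows by averaging over the shift $u$. For the second, note that $J_l$ is determined by $u,\theta_1,\dots,\theta_{l-1}$. For at least one value $\theta_l^*\in\{0,1\}$, determined by the same variables, the mean of $(\phi-\theta_l^*)^2$ over $J_l$ is at least $1/4$. The events $\{\theta_l=\theta_l^*\}$ are independent and have probability $1/2$. If $\|\phi-f\|_{P_{\mathcal L}}\le1/4$, at most $|\mathcal L|/4$ of them occur with $l\in\mathcal L$. Apply Hoeffding's inequality. \qed

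\medskip
\noindent\textbf{Proof of Theorem \ref{T3}(c) and (d).} (c) Take
$$\ell=n^{-2},\qquad L=\lceil n^{1/(a+1)}\rceil,\qquad\mu=c_0\rho_n^2,\qquad c_0<2^{-a}M.$$
Let $f=1_{[t,u+\ell]}$, $P=P_{\{1,\dots,L\}}$ and $G=(1-\mu)\Leb+\mu P$. For large $n$ we have $1/2\le g\le1+3^Ln^2\le e^{2L}$. Also $g\le1$ outside a set of $G$-measure at most $\mu+\ell$. Hence $\int g(\log_+g)^a\le(\mu+\ell)(2L)^a\le M$ for large $n$, and $G\in\mathcal G_a(M)$.

The set $A=\{\|\phi-f\|_G\le\sqrt\mu/4\}$ is contained in $\{\|\phi-f\|_P\le1/4\}$. It is also contained in the fixed set $B=\{\|\phi\|_{\Leb}\le2\}$. Condition the prior on $B$.

Label each observation by the component of $G$ from which it comes. Replace the responses of the Lebesgue observations by their errors $\varepsilon_i$. This changes the data with probability at most $n\ell=1/n$, since $f$ vanishes outside $I_0$. The labels and the modified Lebesgue observations are independent of $(u,\theta)$. Condition on them, and let $\Pi'$ be the posterior based on these observations alone. It is carried by $B$ and does not depend on $(u,\theta)$.

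The full posterior is the update of $\Pi'$ by the remaining observations. They have design $P$, and their expected number is $n\mu$. Lemma \ref{Llow} with $b=8$ and Lemma \ref{Ltree} give
$$\E\,\Pi(A\mid X,Y)\le\frac1n+\frac{160\,n\mu}{L}+e^{-L/16}\le160c_0+o(1).$$
This is at most $\eta$ when $c_0$ is small and $n$ is large. Some realization of $(u,\theta)$ satisfies the same bound.

(d) Choose $n_1<n_2<\cdots$ with $r_{n_k}\le2^{-(k+1)/2}/4$. Take $\ell=1/2$ and $f=1_{[t,1]}$. Split the levels into consecutive blocks $\mathcal L_k$ of sizes $4^kn_k$, and put
$$G=\tfrac12\Leb+\sum_{k\ge1}2^{-k-1}P_{\mathcal L_k}.$$
Then $g\ge1/2$ and $\E G\le2\,\Leb$. The set $A_k=\{\|\phi-f\|_G\le r_{n_k}\}$ is contained in $B$ and in $\{\|\phi-f\|_{P_{\mathcal L_k}}\le1/4\}$. The same two lemmas show that the average of $1-\mathcal R_{n_k}(f,G,r_{n_k})$ over $(u,\theta)$ is at most $160\cdot4^{-k}+e^{-4^k/16}$. These bounds are summable. Hence $\mathcal R_{n_k}(f,G,r_{n_k})\to1$ for almost every $(u,\theta)$. \qed

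\begin{lem}\label{Lspike}
Let $u,v$ be independent and uniform on $\{-1,1\}^N$, and let $k=\lfloor\sqrt N/30\rfloor$. For $N$ large enough, every measurable $\phi$ satisfies
$$\p(\|\phi-f_S\|_{G_S}\le1/64)\le e^{-k}.$$
\end{lem}

\noindent\textbf{Proof.} Let $\psi(w)$ be $16\phi(w/4)$ truncated to $[-1,1]$, with $\psi(w)=0$ if $w/4\notin\X_N$. With $W$ now unconditioned, put
$$F(u,v)=\E\,[Z\,\psi(W+ZS/4)].$$
Under $G_S$ we have $16f_S(X)=Z+4\langle S,W\rangle$, and the last term is $O(N^{-1/2})$ in $\mathbb L_2$. The conditioning event has probability $1-o(1)$. So $\|\phi-f_S\|_{G_S}\le1/64$ implies $F(u,v)\ge3/4-o(1)\ge1/2$. It suffices to bound the probability of $A=\{F\ge1/2\}$.

Let $\Lambda_\Theta$ be the density of $W+\Theta$ with respect to the law of $W$. Then $\E\Lambda_\Theta\Lambda_{\Theta'}=e^{N\langle\Theta,\Theta'\rangle}$. With $\Delta_{uv}=(\Lambda_{S/4}-\Lambda_{-S/4})/2$, we have $F(u,v)=\E[\psi\Delta_{uv}]$ and
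$$\E[\Delta_{uv}\Delta_{u'v'}]=\kappa_{1/16}(uu',vv'),\qquad\kappa_t(y,z)=\sinh\Big(\frac tN\sum_iy_i\sum_jz_j\Big),$$
where $uu'$ and $vv'$ are coordinatewise products.

Expand functions on $\{-1,1\}^{2N}$ in Walsh characters. Let $w$ be the projection of $F$ on a set $\mathcal I$ of characters. Since $|\psi|\le1$, the Cauchy--Schwarz inequality gives
$$\|w\|_2^4=\langle F,w\rangle^2\le\E_W\big(\E_{u,v}[w\Delta_{uv}]\big)^2=\sum_{I\in\mathcal I}\hat w(I)^2\,\hat\kappa_{1/16}(I).$$
Therefore
\begin{equation}\label{proj}
\|w\|_2^2\le\max_{I\in\mathcal I}\hat\kappa_{1/16}(I).
\end{equation}

We now bound these coefficients. They vanish in degrees $0$ and $1$, because $\kappa_t$ is odd in $y$ and in $z$. Let $\xi,\zeta$ be independent normalized sums of $N$ uniform signs. They are sub-Gaussian, so
$$\|\kappa_{1/4}\|_2^2\le\E e^{\xi\zeta/2}\le\E e^{\xi^2/8}\le(3/4)^{-1/2}\le4.$$
A character of degree $l_1$ in $y$ and $l_2$ in $z$, with $l=l_1+l_2$, has $\binom N{l_1}\binom N{l_2}\ge(N/l)^l$ images under permutations of the coordinates of $y$ and of $z$. All of them have the same coefficient. Parseval's identity gives $\hat\kappa_{1/4}(I)\le2(l/N)^{l/2}$. The term of order $m$ in the power series of $\kappa_t$ has nonnegative Walsh coefficients and degree at most $2m$. Hence
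\begin{equation}\label{coef}
\hat\kappa_{1/16}(I)\le4^{-l/2}\hat\kappa_{1/4}(I)\le2\Big(\frac l{4N}\Big)^{l/2}.
\end{equation}

Suppose that $\p(A)>e^{-k}$. Let $F_l$ be the part of $F$ of degree $l$, and $F_{>k}$ the sum of the parts of degree above $k$. The hypercontractive inequality \cite[Theorem 9.21]{OD} states that $\|F_l\|_q\le(q-1)^{l/2}\|F_l\|_2$ for $q\ge2$. Apply it with $q=2k/l$, together with H\"older's inequality, (\ref{proj}) and (\ref{coef}). For $2\le l\le k$ this gives
$$\E[F_l\mid A]\le e^{l/2}(2k/l)^{l/2}\|F_l\|_2\le\sqrt2\Big(\frac{ek}{\sqrt{lN}}\Big)^{l/2}\le\sqrt2\,(e/30)^{l/2}.$$
The sum of these bounds is less than $1/4$. The function $l\mapsto l\log(l/4N)$ is convex, so its maximum on $[k,2N]$ is at an endpoint. Thus
$$\E[F_{>k}\mid A]\le e^{k/2}\|F_{>k}\|_2\le\sqrt2\,e^{k/2}\max\big\{(k/4N)^{k/4},\,2^{-N/2}\big\}\to0.$$
For large $N$ this contradicts $\E[F\mid A]\ge1/2$. \qed

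\medskip
\noindent\textbf{Proof of Theorem \ref{T4}.} Part (b) follows from Lemma \ref{Lspike} and from Lemma \ref{Llow} with $b=1$.

(a) Let $\pi$ be a measurable map from $\X_N$ to a finite subset, moving points by at most $1/200$ in operator norm. Let $G'_S$ be the image of $G_S$ under $\pi$. For any $\phi$, the function $\phi\circ\pi$ is measurable, and
$$\|\phi-f_S\|_{G'_S}\le1/100\quad\Longrightarrow\quad\|\phi\circ\pi-f_S\|_{G_S}\le1/64.$$
By Lemma \ref{Lspike} and Fubini's theorem, $D(1/100)\ge k$. Theorem \ref{T1} gives the lower bound.

For the upper bound it is enough, by Theorem \ref{T1}, to prove that $D(\delta)\le C\sqrt N/\delta^2$ for $\delta\le1$. Let $m=\lceil8/\delta^2\rceil$ and $t=N^{1/4}$. Let $\Pi$ be the law of
$$\phi(x)=\frac1{mt^2}\sum_{i=1}^m\xi_i^\top x\,\zeta_i,$$
where the $\xi_i,\zeta_i$ are independent standard normal vectors. A matrix $\Theta$ of nuclear norm at most one can be written $\E\,uv^\top$ for random unit vectors $u,v$. Let $Q$ be the law obtained by shifting each $(\xi_i,\zeta_i)$ by an independent copy of $(tu,tv)$. By convexity, $\mathrm{KL}(Q\|\Pi)\le mt^2$.

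Under $Q$ and for $x\in\X_N$, the variable $t^{-2}\xi_i^\top x\zeta_i$ has mean $\langle\Theta,x\rangle$. Its second moment is at most $t^{-4}(t^4+2t^2+N)\le4$. For $f=\langle\Theta,\cdot\rangle$ and any $G$, the ball $A=\{\|\phi-f\|_G\le\delta\}$ therefore has $Q(A)\ge1/2$. The inequality $\mathrm{KL}(Q\|\Pi)\ge Q(A)\log(1/\Pi(A))-\log2$ yields $-\log\Pi(A)\le2m\sqrt N+2$.

(c) For independent uniform signs $\sigma_i$ and $x_1,\dots,x_d\in\X_N$, \cite[Theorem 4.1.1]{Tropp} gives
$$\E\Big\|\sum_i\sigma_ix_i\Big\|_{\rm op}\le\sqrt{2d\log(2N)}.$$
If the $x_i$ are as in the definition of $\mathrm{fat}(\gamma)$, the left side is at least $d\gamma$, by duality of the nuclear and operator norms. Hence $\mathrm{fat}(\gamma)\le2\gamma^{-2}\log(2N)$. By (\ref{fat}), the condition of Proposition \ref{P1} holds with $\delta=1/\lceil64/r\rceil$ as soon as $n\ge C_r\log N(\log\log N)^2$. \qed

\end{document}
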